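# W-MAPPINGS OF COMMUTING NONEXPANSIVE MAPPINGS WITHOUT STRICT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be the $W$-mapping generated by weights $0<\gamma_n\le b<1$ and commuting nonexpansive mappings $T_n$ having a common fixed point. The identity $F(W)=\bigcap_nF(T_n)$ is known in strictly convex spaces. We prove it whenever all convex subsets of the unit sphere are finite-dimensional, and hence in every finite-dimensional normed space. We then construct a counterexample, on a compact convex set, under an equivalent norm on every infinite-dimensional Banach space, provided the products $\gamma_1\cdots\gamma_n$ do not decay doubly exponentially. In this example the viscosity iteration with a suitable constant contraction converges, from every starting point, to a point which is not a common fixed point. A counterexample in $C[0,1]$ is given without the restriction on the decay.

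**Keywords:** $W$-mapping; commuting nonexpansive mappings; strict convexity; renorming; viscosity approximation method

**AMS Subject Classification:** 47H09, 47H10, 46B03, 46B20

## 1. Introduction-Preliminaries

Many algorithms for infinite families of nonexpansive mappings replace the family by a single mapping with the same fixed points. We study how much geometry of the space this replacement needs.

In what follows, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of $T$. A mapping between metric spaces is *nonexpansive* if it is 1-Lipschitz. We write $s_+=\max\{s,0\}$. By *weights* we always mean numbers $0<\gamma_n\le b<1$.

Let $T_1,T_2,\dots:C\to C$ be nonexpansive, and suppose that $\Omega=\bigcap_nF(T_n)$ is nonempty. Following Shimoji and Takahashi [10], put
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.$$
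These mappings are nonexpansive and fix $\Omega$. For $p\in\Omega$ and $m\ge n\ge k$ we have
$$\|U_{m,k}x-U_{n,k}x\|\le\gamma_k\cdots\gamma_n\|U_{m,n+1}x-x\|\le2b^{\,n-k+1}\|x-p\|.\tag{1.1}$$
So $\lim_nU_{n,k}x$ exists in any Banach space. The mapping $Wx=\lim_nW_nx$ is called the $W$-mapping. Its dependence on the weights is studied in [14].

**Lemma 1.1** [10]. *If $E$ is strictly convex, then $F(W)=\Omega$.*

In [8], Park combined $W_n$ with the resolvent $T_{r_n}$ of an equilibrium problem and a projected step for a relaxed cocoercive Lipschitz mapping $B$ in a Hilbert space:
$$\begin{cases}y_n=\beta_n\gamma f(T_{r_n}x_n)+(I-\beta_nA)W_nP_C(I-s_nB)T_{r_n}x_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n.\end{cases}$$
Here $f$ is a contraction and $A$ is strongly positive. Whenever the conditions of [8] admit a positive step $s_n$, the mapping $B$ is strongly monotone and its variational inequality has only one solution; see Saeidi [9]. We therefore concentrate on the fixed point part of the scheme,
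$$y_n=\beta_nf(x_n)+(1-\beta_n)W_nx_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n,\tag{1.2}$$
which makes sense in every Banach space. In [8], Lemma 1.1 is what identifies cluster points as common fixed points.

For arbitrary families, strict convexity cannot be weakened. If it fails, there are distinct unit vectors $z,a$ and a norm-one functional $g$ with $g(z)=g(a)=1$. For $T_1=g(\cdot)z$, $T_2=g(\cdot)a$ and $T_n=I$ $(n\ge3)$, we get $Wz=z\ne T_2z$.

Commuting families behave better. Ishikawa [6] and Suzuki [11,12] approximated their common fixed points on compact convex sets without strict convexity, using iterations other than (1.2). Bruck [1] proved the analogue of Lemma 1.1 for convex combinations. For one-parameter semigroups, Suzuki [13] described the common fixed points by one convex combination without strict convexity. We know of no earlier result that decides Lemma 1.1 for general commuting families, even in finite dimensions.

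Say that $E$ has *finite-dimensional faces* if every convex subset of its unit sphere lies in a finite-dimensional subspace. Strictly convex spaces, their finite $\ell_1$-sums, and finite-dimensional spaces have this property.

In this paper, we extend Lemma 1.1, for commuting families, to all spaces with finite-dimensional faces. We then show that it fails for a commuting family under some equivalent norm on each infinite-dimensional space, Hilbert space included, whenever
$$\liminf_{n\to\infty}\frac1n\log\log\frac1{\gamma_1\cdots\gamma_n}=0.\tag{1.3}$$
Condition (1.3) holds for constant weights and for weights decaying polynomially or exponentially. Finally, we show that no choice of weights makes the lemma true for commuting families in $C[0,1]$.

We need three known results and two further lemmas.

**Lemma 1.2** [5]. *If $Q\subset E$ is compact and convex and $G:Q\to Q$ is nonexpansive, then $(\frac12(I+G))^nx$ converges to a fixed point of $G$ for every $x\in Q$.*

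**Lemma 1.3** [12]. *Let $\{x_n\},\{y_n\}\subset E$ be bounded and satisfy $x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n$, where $0<\inf\alpha_n\le\sup\alpha_n<1$. If $\limsup_n(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|y_n-x_n\|\to0$.*

**Lemma 1.4** ([4]; see [7, Section 3 and Proposition 1.2]). *Let $(M,d)$ be a nonempty bounded metric space. Let $\widehat M$ be the set of functions $h:M\to\mathbb R$ with*
$$h(x)=\sup_{y\in M}\,(d(x,y)-h(y)),\quad x\in M,$$
*under the supremum metric, and identify $x\in M$ with $d(x,\cdot)$. Then:*

(1) *$\widehat M$ is bounded, and the distance from $h\in\widehat M$ to $x\in M$ is $h(x)$;*

(2) *every nonexpansive mapping from a subset of a metric space into $\widehat M$ has a nonexpansive extension to the whole space;*

(3) *every group of isometries of $M$ acts on $\widehat M$ by isometries extending its action on $M$, and has a fixed point there.*

For a unit vector $v$, put
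$$D(v)=\{x\in E:\|x\|+\|v-x\|\le1\},\qquad K(v)=\bigcup_{s>0}sD(v).$$
By the triangle inequality, equality holds in the definition of $D(v)$.

**Lemma 1.5.** *Let $E$ have finite-dimensional faces and let $\|v\|=1$.*

(1) *$D(v)$ is compact and convex, and the norm agrees with a linear functional on the convex cone $K(v)$.*

(2) *If $v=(1-t)v'+tv''$ with $\|v'\|=\|v''\|=1$ and $0<t<1$, then $(1-t)D(v')\subset D(v)$ and $tD(v'')\subset D(v)$.*

(3) *If $2x\in D(v)$, then every point of $K(v)$ sufficiently close to $x$ belongs to $D(v)$.*

(4) *Let $0,v\in C$ and let $T:C\to C$ be nonexpansive with $T0=0$ and $\|Tv\|=1$. Then $Tx\in D(Tv)$ and $\|Tx\|=\|x\|$ for all $x\in C\cap D(v)$.*

**Proof.** Take a norm-one functional $g$ with $g(v)=1$. For $x\in D(v)$ we have $1=g(x)+g(v-x)\le\|x\|+\|v-x\|=1$, so $g(x)=\|x\|$. Thus the bounded closed convex set $D(v)$ lies in the span of $\{y:\|y\|=g(y)=1\}$, which is finite-dimensional. This proves (1).

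Assertion (2) follows from the triangle inequality. Assertion (4) follows from
$$1\le\|Tx\|+\|Tv-Tx\|\le\|x\|+\|v-x\|=1.$$

For (3), let $L=\operatorname{span}D(v)$. The set $D(v)$ contains $0$ and is symmetric about $v/2$, so $v/2$ is an interior point of it relative to $L$. Since $(v-2x)/2\in D(v)$, the midpoint $(v-x)/2$ of $v/2$ and $(v-2x)/2$ is also a relative interior point. Hence $v-x'\in K(v)$ for all $x'\in K(v)$ near $x$. For such $x'$ we get $\|x'\|+\|v-x'\|=g(v)=1$. ∎

The next lemma makes the convexity inequality for distance functions almost an equality on a prescribed set. It is suggested by the flat spaces of Harrell and Karlovitz [3]. The error term is what allows it to hold in every infinite-dimensional space.

**Lemma 1.6.** *Let $E$ be infinite-dimensional, let $Z\subset[-1,1]^N$ carry the maximum metric $d$, and let $0<\varepsilon<1$. Suppose finitely many triples $(p,q,t)$ are given, where $p,q:Z\to[-1,1]$ are nonexpansive and $0<t<1$. Then there are an equivalent norm on $E$ and an isometric embedding $\iota:Z\to E$ such that*
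$$1-\|\iota w-(1-t)\iota v-t\iota v'\|\le(1-t)p(w)+tq(w)+\varepsilon|p(w)-q(w)|\tag{1.4}$$
*for each triple and all $w,v,v'\in Z$ with $p(v)=q(v')=1$.*

**Proof.** After adding the triples $(q,p,1-t)$ to the list, it suffices to obtain (1.4) when $p(w)\ge q(w)$. Put $\delta=\varepsilon/2$ and $\Sigma=\{2(1+\delta)^{-n}:n\ge0\}$. For each triple and each $s\in\Sigma$, define functions on $Z$ by
$$\theta_s=(1-t)s-\min\{(p-q-\delta s)_+,\,s\},\qquad g_s=\max\{p,q\}+\theta_s.$$
We have $g_s=q+\phi(p-q)$, where $\phi$ is piecewise affine with slopes $0$ and $1$. As a function of $(p,q)$, this is nondecreasing in both variables and commutes with adding a common constant. Hence $g_s$ is nonexpansive.

With $\delta$ replaced by $0$, the formula for $g_s$ gives $G_s=\max\{p-ts,\ q+(1-t)s\}$. Therefore $G_s\le g_s\le G_s+\delta s$, and
$$(1-t)g_s(v)+tg_s(v')\ge(1-t)(1-ts)+t(1+(1-t)s)=1.\tag{1.5}$$
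Let $\sigma=p(w)-q(w)\in[0,2]$. If $\sigma>0$, choose $s\in\Sigma$ with $s\le\sigma\le(1+\delta)s$. Then $g_s(w)\le p(w)-ts+\delta s\le p(w)-t\sigma+\varepsilon\sigma$. If $\sigma=0$, let $s\to0$. In both cases,
$$\inf_{s\in\Sigma}g_s(w)\le(1-t)p(w)+tq(w)+\varepsilon\sigma.\tag{1.6}$$

Next, list as $h_1,h_2,\dots$ the $N$ coordinates, the functions $\max\{p,q\}$, and all the $\theta_s$. Since $|\theta_s|\le s$, we have $\sum_n\sup|h_n|<\infty$. As a function of $p-q$, each $\theta_s$ is 1-Lipschitz and varies only on $[\delta s,(1+\delta)s]$. These intervals have bounded overlap. So there is a constant $M$ with
$$\sum_n|h_n(w)-h_n(w')|\le M\,d(w,w'),\qquad w,w'\in Z.$$

Let $\|\cdot\|_0$ be the original norm. Choose a normalized basic sequence $\{e_n\}$ in $E$, and extend its coefficient functionals to a bounded sequence $\{e_n^*\}\subset E^*$. Put $\iota w=\sum_nh_n(w)e_n$. Each coordinate and each $g_s$ has the form $\ell\circ\iota$, where $\ell$ is a sum of at most two of the $e_n^*$. Let $\mathcal L$ be the set of these functionals, and define the equivalent norm
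$$\|x\|=\max\Big\{M^{-1}\|x\|_0,\ \sup_{\ell\in\mathcal L}|\ell(x)|\Big\}.$$
The functions $\ell\circ\iota$ are nonexpansive and include the coordinates, so $\iota$ is isometric. By (1.5), $\|\iota w-(1-t)\iota v-t\iota v'\|\ge1-g_s(w)$ for every $s$. Now (1.6) gives (1.4). ∎

## 2. Main results

The positive result needs less than commutativity. Put $\Omega_0=C$ and $\Omega_k=F(T_1)\cap\dots\cap F(T_k)$.

**Theorem 2.1.** *Let $E$ have finite-dimensional faces, and let $T_1,T_2,\dots:C\to C$ be nonexpansive with $\Omega\neq\emptyset$. Assume that $T_k(\Omega_{k-1})\subset\Omega_{k-1}$ for all $k$, as is the case when the mappings commute. Then $F(W)=\Omega$ for all weights $0<\gamma_n\le b<1$.*

**Proof.** Clearly $\Omega\subset F(W)$. Suppose that $z\in F(W)\setminus\Omega$.

First, we choose a suitable origin. For $p\in\Omega$, the set
$$J(p)=\{x\in E:\|x-p\|+\|z-x\|=\|z-p\|\}$$
is compact by Lemma 1.5(1). Fix $p_0\in\Omega$, and let $p$ be a point of $\Omega\cap J(p_0)$ nearest to $z$. Since $J(p)\subset J(p_0)$, we have $\Omega\cap J(p)=\{p\}$. After a translation and a dilation, we may assume that $p=0$, $\|z\|=1$ and
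$$\Omega\cap D(z)=\{0\}.\tag{2.1}$$

Put $u_k=\lim_nU_{n,k}z$ and $v_k=T_ku_{k+1}$. Then
$$u_1=z,\qquad u_k=(1-\gamma_k)z+\gamma_kv_k,\qquad\|v_k\|\le\|u_{k+1}\|\le1.$$
By induction, all $u_k$ and $v_k$ are unit vectors. Lemma 1.5(2) gives
$$(1-\gamma_k)D(z)\subset D(u_k),\qquad D(v_k)\subset K(u_k).\tag{2.2}$$

By Lemma 1.5(3) with $x=0$, there is $r\in(0,1]$ such that all points of $K(z)$ of norm at most $r$ lie in $D(z)$. Put
$$\eta=\tfrac12(1-b)r,\qquad Q=\{x\in C\cap D(z):\|x\|=\eta\}.$$
By Lemma 1.5(1), $Q$ is compact and convex, and it contains $\eta z$. For $x\in Q$, the choice of $\eta$ gives $2x/(1-\gamma_k)\in D(z)$. Hence, by (2.2),
$$2x\in D(u_k)\ \text{ and }\ x\in D(u_k),\qquad x\in Q,\ k\ge1.\tag{2.3}$$

Next, we construct nonexpansive mappings $R_k:Q\to Q\cap\Omega_k$ such that
$$\|R_kx-q\|\le\|x-q\|,\qquad x\in Q,\ q\in\Omega_k.\tag{2.4}$$
Induction on retractions is a device of Bruck [1]. The difficulty here is that we do not know that $T_k$ leaves $Q$ invariant. Let $R_0=I$, and suppose that $R_{k-1}$ has been constructed. We claim that
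$$T_k(Q\cap\Omega_{k-1})\subset Q.\tag{2.5}$$

Let $q\in T_k(Q\cap\Omega_{k-1})$. Then $q\in\Omega_{k-1}$ by assumption. By (2.3), Lemma 1.5(4) and (2.2), we also have $\|q\|=\eta$ and $q\in D(v_k)\subset K(u_k)$. Let $x$ be a point of $Q$ nearest to $q$. Replacing $x$ by $R_{k-1}x$, we may assume that $x\in\Omega_{k-1}$. For $0<t<1$, define
$$w_k=(1-t)x+tq,\qquad w_j=T_jw_{j+1}\quad(j=k-1,\dots,1).$$
Both $x$ and $q$ are fixed by $T_1,\dots,T_{k-1}$, so
$$\|w_j-x\|\le t\|q-x\|,\qquad\|w_j-q\|\le(1-t)\|x-q\|.\tag{2.6}$$
By (2.3), (2.6) and Lemma 1.5(3), we can fix $t>0$ so small that, for each $j\le k$, the relation $w_j\in K(u_j)$ implies $w_j\in D(u_j)$.

Since $x,q\in K(u_k)$, we have $w_k\in K(u_k)$ and $\|w_k\|=\eta$. Hence $w_k\in D(u_k)$. If $w_{j+1}\in D(u_{j+1})$ has norm $\eta$, then by Lemma 1.5(4) the point $w_j$ has norm $\eta$ and lies in $D(v_j)\subset K(u_j)$, hence in $D(u_j)$. Descending to $j=1$, we obtain $w_1\in Q$. The choice of $x$ and (2.6) now force $q=x$. This proves (2.5).

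Thus $G=T_kR_{k-1}$ is a nonexpansive self-mapping of $Q$. By Lemma 1.2,
$$R_kx=\lim_n\big(\tfrac12(I+G)\big)^nx$$
defines a nonexpansive mapping of $Q$ into $F(G)$. It satisfies (2.4), because $G$ does not increase distances to points of $\Omega_k$. If $Gx=x$, then $x\in T_k(\Omega_{k-1})\subset\Omega_{k-1}$. In that case $R_{k-1}x=x$ by (2.4), and so $T_kx=x$. Hence $F(G)\subset\Omega_k$, and the induction is complete.

The compact sets $Q\cap\Omega_k$ are nonempty and decreasing. Therefore $Q\cap\Omega\ne\emptyset$, which contradicts (2.1). ∎

We now come to the main example.

**Theorem 2.2.** *Let $E$ be any infinite-dimensional Banach space, and let the weights satisfy (1.3). Then there are an equivalent norm on $E$, a compact convex set $C$ of diameter $2$, points $p,z\in C$, and commuting nonexpansive mappings $T_n:E\to E$ leaving $C$ invariant, such that*
$$\bigcap_nF(T_n)=\{p\},\qquad\|z-p\|=1,\qquad W_nz=z\ \text{ for all large }n.$$
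*All but four of the $T_n$ are the identity.*

**Proof.** First, we choose indices $1=n_1<n_2<n_3<n_4$ such that the numbers $t_j=\prod_{n_j<k\le n_{j+1}}\gamma_k$ satisfy
$$t_1<t_2<\tfrac12,\qquad t_3<\tfrac12.\tag{2.7}$$
Fix $L$ with $b^L<\frac12$, and put $P_n=\gamma_2\cdots\gamma_n$. If $P_{n+L}\le P_n^2$ for all $n\ge2$, then $P_{2+kL}\le b^{2^k}$ for all $k$. As $P_n$ decreases, this contradicts (1.3). So there is $n_2\ge2$ with $P_{n_2}<P_{n_2+L}/P_{n_2}$. Take $n_3=n_2+L$ and $n_4=n_3+L$.

By (2.7), we can choose $\rho,\theta\in(0,1)$ with
$$\rho>1-2t_3,\qquad(1-t_2)(1-\theta)>t_2.\tag{2.8}$$
Put $\lambda=(1-\theta)\rho+\theta\in(\rho,1)$. Again by (2.7), there is $\kappa\in(0,1)$ with
$$1-2t_2<\kappa<\min\{1-t_2-t_2\rho/\lambda,\ 1-2t_1\}.\tag{2.9}$$
Put $\nu=(1-\kappa)/(1+\kappa)$, so that $(1+\nu)\kappa+\nu=1$.

Next, we define a curve with two surfaces attached to it. Let $h(s)=-s$ for $s\ge0$ and $h(s)=-\rho s/\lambda$ for $s\le0$. Set
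$$\begin{aligned}
Y(s)&=(s,\ s,\ s,\ h(s),\ s),&&|s|\le1,\\
\Phi(s,r)&=(\kappa s,\ r,\ (1+\nu)\kappa s-\nu r,\ h(\kappa s),\ \kappa s),&&|s|\le1,\ \kappa s\le r\le1,\\
\Psi(s,r)&=(-\lambda s,\ -\lambda s,\ -\lambda s,\ r,\ -(1-\theta)r-\theta s),&&0\le s\le1,\ \rho s\le r\le1.
\end{aligned}$$
These mappings take values in $[-1,1]^5$ and are nonexpansive for the maximum metrics. Moreover,
$$\Phi(s,\kappa s)=Y(\kappa s),\qquad\Psi(s,\rho s)=Y(-\lambda s).\tag{2.10}$$
Let $Z$ be the union of their ranges, and denote the coordinates by $c_0,\dots,c_4$. We claim that, for some $\varepsilon\in(0,1)$, the following inequalities hold on all of $Z$:
$$\begin{aligned}
(1-\tau)c_2+\tau c_1&\le c_0&&\text{if }|\tau-t_1|\le\varepsilon,\\
(1-\tau)c_4+\tau c_3&\le\kappa c_0&&\text{if }|\tau-t_2|\le\varepsilon,\\
(1-\tau)c_0-\tau c_0&\le\rho\,(c_0)_+&&\text{if }|\tau-t_3|\le\varepsilon.
\end{aligned}\tag{2.11}$$

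The first is an equality on the ranges of $Y$ and $\Psi$. At $\Phi(s,r)$, as $r$ increases from $\kappa s$, its right side is constant and its left side changes at the rate $\tau-(1-\tau)\nu$. This rate is negative for $\tau<(1-\kappa)/2$, and $t_1<(1-\kappa)/2$ by (2.9).

For the second, note that $c_4=c_0$ and $c_3=h(c_0)$ on the ranges of $Y$ and $\Phi$. There the inequality reduces to $1-2\tau\le\kappa\le1-\tau-\tau\rho/\lambda$, which holds near $t_2$ by (2.9). At $\Psi(s,r)$, as $r$ increases from $\rho s$, the right side is constant and the left side changes at the rate $\tau-(1-\tau)(1-\theta)$. This is negative near $t_2$ by (2.8).

The third follows from $0<1-2t_3<\rho$. This proves (2.11).

Apply Lemma 1.6 to the triples $(c_2,c_1,t_1)$, $(c_4,c_3,t_2)$ and $(c_0,-c_0,t_3)$, and identify $Z$ with $\iota Z$. From now on, norms and convex combinations are those of the renormed space $E$. Put $z=Y(1)$, $a=Y(-1)$ and $s_3=1-2t_3$. For $|s|\le1$, define
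$$\omega_3=(1-t_3)z+t_3a,\quad\omega_2=(1-t_2)z+t_2\Psi(s_3,1),\quad\omega_1(s)=(1-t_1)z+t_1\Phi(s,1).$$
We have $c_0(z)=c_2(z)=c_4(z)=1$ and $-c_0(a)=c_3(\Psi(s_3,1))=c_1(\Phi(s,1))=1$. The right side of (1.4) is the maximum of $(1-\tau)p(w)+\tau q(w)$ over $\tau=t\pm\varepsilon$. So (2.11) yields, for all $w\in Z$,
$$1-\|w-\omega_1(s)\|\le c_0(w),\quad1-\|w-\omega_2\|\le\kappa c_0(w),\quad1-\|w-\omega_3\|\le\rho\,c_0(w)_+.\tag{2.12}$$

Extend $c_0$ to a nonexpansive function $\pi_0:E\to[-1,1]$. The continuous self-mapping
$$s\mapsto\max\{\pi_0(\omega_2),\ 1-\|\omega_2-\omega_1(s)\|\}$$
of $[-1,1]$ has a fixed point $s_2$. Put $\omega_1=\omega_1(s_2)$ and
$$\pi x=\max\{\pi_0(x),\ 1-\|x-\omega_1\|\}.$$
Then $\pi:E\to[-1,1]$ is nonexpansive, $\pi\omega_1=1$ and $\pi\omega_2=s_2$. By (2.12), $\pi=c_0$ on $Z$. Since $\pi z=1$, $\pi a=-1$ and $\|z-a\|=2$, we also have $\pi\omega_3=s_3$.

Define nonexpansive mappings of $E$ into $Z$ by
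$$\begin{aligned}
S_1x&=Y(\pi x),\\
S_2x&=\Phi\big(\pi x,\ \max\{\kappa\,\pi x,\ 1-\|x-\omega_2\|\}\big),\\
S_3x&=\Psi\big((\pi x)_+,\ \max\{\rho(\pi x)_+,\ 1-\|x-\omega_3\|\}\big),\\
S_4x&=Y(-(\pi x)_+).
\end{aligned}$$
We show that they commute. Let
$$\varphi_1(s)=s,\qquad\varphi_2(s)=\kappa s,\qquad\varphi_3(s)=-\lambda s_+,\qquad\varphi_4(s)=-s_+.$$
These functions commute, since they are positively homogeneous and $\varphi_3\varphi_4=\varphi_4\varphi_3=0$. Reading off the coordinate $c_0$ gives $\pi S_j=\varphi_j\pi$ on $E$. By (2.10) and (2.12), $S_iw=Y(\varphi_i\pi w)$ for $w\in Z$. Hence
$$S_iS_jx=Y(\varphi_i\varphi_j\pi x)=S_jS_ix,\qquad x\in E.$$
The point $p=Y(0)$ is fixed by every $S_j$. It is the only fixed point of $S_2$, because $\kappa<1$. Also $\|z-p\|=1$.

Finally, let $T_{n_j}=S_j$ for $j=1,\dots,4$, and let $T_n=I$ otherwise. Let $C$ be the closed convex hull of $Z$. It is compact and invariant, and it has diameter $2$. By construction,
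$$S_4z=a,\qquad S_3\omega_3=\Psi(s_3,1),\qquad S_2\omega_2=\Phi(s_2,1),\qquad S_1\omega_1=z.$$
Whenever $T_k=I$, we have $U_{n,k}z-z=\gamma_k(U_{n,k+1}z-z)$. So for $n\ge n_4$ we obtain successively
$$U_{n,n_4+1}z=z,\quad U_{n,n_3+1}z=\omega_3,\quad U_{n,n_2+1}z=\omega_2,\quad U_{n,2}z=\omega_1,\quad W_nz=z.\qquad∎$$

Theorems 2.1 and 2.2 together give a characterization.

**Corollary 2.3.** *Fix weights satisfying (1.3). A Banach space $E$ is finite-dimensional if and only if, under every equivalent norm, $F(W)=\bigcap_nF(T_n)$ holds for every commuting sequence of nonexpansive self-mappings of a closed convex subset of $E$ having a common fixed point.*

Weights that violate (1.3) do not restore the identity in general. The proof uses two random walks whose steps are scheduled by a controller, an idea familiar from Coppersmith, Tetali and Winkler [2].

**Theorem 2.4.** *For any weights $0<\gamma_n\le b<1$, there are a bounded closed convex subset $C$ of $C[0,1]$, commuting nonexpansive mappings $T_n:C\to C$ with $\Omega\ne\emptyset$ and $T_n=I$ for $n\ge5$, and a point $z\in C\setminus\Omega$ such that $W_nz=z$ for all $n\ge4$.*

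**Proof.** Let $e_1,\dots,e_4$ be the standard basis of $\mathbb Z^4$, and let $O=\mathbb Z^4\times\{2,3,4\}$. Call the first component of a point of $O$ its *site*. The group $\mathbb Z^4$ acts on $O$ by translating sites. Put $o_k=(0,k)$ for $k=2,3,4$, and $\zeta=o_5=e_1+o_2$. Consider the Markov chain on $O$ with transition laws
$$\mu_{g+o_k}=(1-\gamma_k)\delta_{g+\zeta}+\gamma_k\delta_{g+e_k+o_{k+1}},\qquad k=2,3,4.$$

First, we construct an invariant pseudometric. A *move* from $(o,o')$ is a random pair $(X,X')$ in which each entry either stays at its starting point or takes one step of the chain. Both entries may step only if $o$ and $o'$ have the same site, and then any coupling is allowed. Put
$$d_0(o,o')=\mathbf 1_{o\ne o'},\qquad d_{n+1}(o,o')=\min_{\text{moves}}\mathbb E\,d_n(X,X').$$
The functions $d_n$ decrease to a symmetric, translation invariant function $d$ with values in $[0,1]$. It vanishes on the diagonal and satisfies
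$$d(o,o')\le\mathbb E\,d(X,X')\quad\text{for every move from }(o,o').\tag{2.13}$$

We prove $d(o,o'')\le d_i(o,o')+d_j(o',o'')$ by induction on $i+j$. This is clear if $i=0$ or $j=0$. Otherwise, take optimal moves for the two terms. If $o'$ stays in the first move $(X,X')$, then $(X,o'')$ is a move from $(o,o'')$, and
$$d(o,o'')\le\mathbb E\,d(X,o'')\le\mathbb E\,d_{i-1}(X,o')+d_j(o',o'').$$
The case in which $o'$ stays in the second move is symmetric. If $o'$ steps in both, glue the two moves along their common marginal to get a triple $(X,X',X'')$. If both $X$ and $X''$ step, then $o,o',o''$ have the same site. So $(X,X'')$ is always a move, and (2.13) and the induction hypothesis apply again. Thus $d$ is a pseudometric.

Next, we show that $d(\zeta,Ne_4+\zeta)>0$ for large $N$. Let $\psi(o,o')$ be the probability that independent chains started at $o$ and $o'$ visit disjoint sets of sites. Then $\psi\le d_0$. Also $\psi(o,o')\le\mathbb E\,\psi(X,X')$ for every move. Indeed, $\psi(o,o')=0$ when the sites agree, and deleting the first state of a path cannot create a common site. By induction, $\psi\le d$.

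The successive sites at which the chain started at $o_2$ visits $\mathbb Z^4\times\{2\}$ form a random walk $\xi_n$. Its increments are the four linearly independent vectors $e_1+\dots+e_k$, $k=1,\dots,4$, each with positive probability. The standard bound for multinomial probabilities gives $\max_x\mathbb P(\xi_n=x)=O(n^{-3/2})$.

Every site visited by this chain lies in some $\xi_n+\Delta$, where $\Delta=\{0,e_2,e_2+e_3\}$, and the first coordinate of such a site is $n$. An independent chain started at $Ne_4+o_2$ gives a walk $Ne_4+\xi_n'$. A common site requires
$$\xi_n-\xi'_n-Ne_4\in\Delta-\Delta$$
for some $n$, and the fourth coordinate forces $n\ge N$. The probability of this is $O(\sum_{n\ge N}n^{-3/2})$, which is less than $1$ for large $N$. Hence $d(\zeta,Ne_4+\zeta)=d(o_2,Ne_4+o_2)>0$.

Let $M$ be the metric quotient of $(O,d)$, and let $\widehat M$ be as in Lemma 1.4, with metric again denoted by $d$. By (2.13), each function $h=d(\cdot,o')$ satisfies $h(o_k)\le\int h\,d\mu_{o_k}$. This inequality is preserved by adding constants and taking suprema. Therefore
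$$d(o_k,w)\le\int d(\cdot,w)\,d\mu_{o_k},\qquad w\in\widehat M,\ k=2,3,4.\tag{2.14}$$

Let $\Gamma$ be the set of nonexpansive real functions on $\widehat M$ vanishing at $\zeta$. Embed $\widehat M$ isometrically in $\ell_\infty(\Gamma)$ by $\iota w=(\phi(w))_{\phi\in\Gamma}$. Put $z=\iota\zeta$ and
$$u_k=(1-\gamma_k)z+\gamma_k\,\iota(e_k+o_{k+1}),\qquad k=2,3,4.$$
By (2.14), $\|u_k-\iota w\|\ge d(o_k,w)$. By Kantorovich duality, $\|u_k-u_l\|$ is the minimum of $\mathbb E\,d(X,X')$ over couplings of $\mu_{o_k}$ and $\mu_{o_l}$. This is at least $d(o_k,o_l)$ by (2.13). So the assignment $\iota w\mapsto w$, $u_k\mapsto o_k$ is well defined and nonexpansive. By Lemma 1.4(2), it extends to a nonexpansive mapping $\pi:\ell_\infty(\Gamma)\to\widehat M$.

Put $T_kx=\iota(e_k+\pi x)$ for $k\le4$, and $T_k=I$ for $k\ge5$. These mappings are nonexpansive and commute. By Lemma 1.4(3), they have a common fixed point $p$. For $n\ge4$, we get $U_{n,k}z=u_k$ successively for $k=4,3,2$. Since $T_1u_2=z$, it follows that $W_nz=z$. On the other hand, $T_4^Nz=\iota(Ne_4+\zeta)\ne z$.

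The smallest closed convex invariant set containing $z$ and $p$ is bounded and separable. By the Banach–Mazur theorem, its closed linear span embeds linearly and isometrically in $C[0,1]$. ∎

We return to the iteration (1.2).

**Corollary 2.5.** *Let $f:C\to C$ be a contraction, let $0<\inf\alpha_n\le\sup\alpha_n<1$, and let $\beta_n\in[0,1]$ tend to $0$. Let $\{x_n\}$ be generated by (1.2) from any $x_1\in C$.*

(1) *Assume the hypotheses of Theorem 2.1, with $E$ finite-dimensional or $C$ compact. Then $\operatorname{dist}(x_n,\Omega)\to0$. If also $\sum\beta_n<\infty$, then $\{x_n\}$ converges to a point of $\Omega$.*

(2) *For the families of Theorems 2.2 and 2.4, if $f\equiv z$ and $\sum\beta_n=\infty$, then $x_n\to z\notin\Omega$.*

**Proof.** (1) Let $\alpha<1$ be the Lipschitz constant of $f$. For $q\in\Omega$ we have
$$\|y_n-q\|\le(1-(1-\alpha)\beta_n)\|x_n-q\|+\beta_n\|f(q)-q\|.\tag{2.15}$$
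So $\{x_n\}$ and $\{y_n\}$ are bounded. By (1.1), $\|y_n-Wx_n\|\to0$. Since $W$ is nonexpansive, Lemma 1.3 gives $\|x_n-Wx_n\|\to0$. The sequence $\{x_n\}$ is relatively compact, and its cluster points lie in $F(W)=\Omega$. If $\sum\beta_n<\infty$, then (2.15) shows that $\lim_n\|x_n-q\|$ exists for every $q\in\Omega$. Taking a cluster point for $q$ gives convergence.

(2) For large $n$ we have $W_nz=z$, and hence $\|x_{n+1}-z\|\le(1-(1-\alpha_n)\beta_n)\|x_n-z\|$. ∎

**Remark 2.6.** Two questions are not settled here. We do not know whether (1.3) can be removed from Theorem 2.2; the proof uses it only to obtain (2.7). We also do not know whether Theorem 2.1 holds when the convex subsets of the unit sphere are merely relatively compact.

## REFERENCES

[1] R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973) 251-262.

[2] D. Coppersmith, P. Tetali, P. Winkler, Collisions among random walks on a graph, SIAM J. Discrete Math. 6 (1993) 363-374.

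[3] R.E. Harrell, L.A. Karlovitz, Girths and flat Banach spaces, Bull. Amer. Math. Soc. 76 (1970) 1288-1291.

[4] J.R. Isbell, Six theorems about injective metric spaces, Comment. Math. Helv. 39 (1964) 65-76.

[5] S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc. 59 (1976) 65-71.

[6] S. Ishikawa, Common fixed points and iteration of commuting nonexpansive mappings, Pacific J. Math. 80 (1979) 493-501.

[7] U. Lang, Injective hulls of certain discrete metric spaces and groups, J. Topol. Anal. 5 (2013) 297-331.

[8] J.S. Park, A general iterative algorithm for equilibrium problems and fixed point problems in Hilbert spaces, J. Fixed Point Theory 2016, 2016:1.

[9] S. Saeidi, Comments on relaxed $(\gamma,r)$-cocoercive mappings, Int. J. Nonlinear Anal. Appl. 1 (2010) 54-57.

[10] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001) 387-404.

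[11] T. Suzuki, Common fixed points of commutative semigroups of nonexpansive mappings, arXiv:math/0404428.

[12] T. Suzuki, Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces, Fixed Point Theory Appl. 2005 (2005) 103-123.

[13] T. Suzuki, Common fixed points of one-parameter nonexpansive semigroups, Bull. London Math. Soc. 38 (2006) 1009-1018.

[14] Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, preprint, arXiv:2612.42517.
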